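# Time-integrated correlations in unreliable Jackson networks with skipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary open Jackson networks with bounded, queue length dependent service rates, whose nodes break down and are repaired according to an autonomous reversible Markov process. Customers skip nodes that are down, and the routing need not be reversible. At a fixed time the product form makes every node look like an isolated queue. We ask how much of this survives when correlations are integrated over time.

We bound the integrated covariance between functions of two queues in terms of two isolated queues and an explicit routing coefficient. For nodes that never fail this coefficient is optimal, and we obtain a covariance formula whose main term and error bound depend neither on the breakdowns nor on the service rates elsewhere. Among the rerouting schemes which preserve the traffic solution, only skipping satisfies this formula in every such environment. As an application, the asymptotic variance of a nonnegative linear holding cost at never failing single or multi-server nodes is determined explicitly up to a factor 2, for any size and load of the network. The factor 2 is optimal.

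## 1 Introduction

This paper deals with open Jackson networks whose nodes are switched off and on by an external Markov process. Sauer and Daduna [13] showed that with suitable rerouting such a network has a product form steady state. At a fixed time, each node is then distributed like an isolated birth-death queue and does not register the breakdowns of the others.

Over time the queues are dependent. Daduna and Szekli [4, 5] computed the one step correlations, that is, the derivatives of the covariance functions at lag zero. They used them to compare spectral gaps of two networks and, for reversible routing, asymptotic variances. Further bounds on the gap are given in [10], and a related comparison for closed networks in [7].

The accuracy of a time average is governed by the whole integral
$$C(f,g)=\int_0^\infty \operatorname{Cov}\big(f(Z_0),g(Z_t)\big)\,dt ,$$
where $Z$ is the joint process of environment and queue lengths. For birth-death processes this is explicit [16]. For networks, long-run covariances of the flows are known [12], but we know of no formula for the queue lengths, nor of a two-sided estimate with universal constants. Bounds through the spectral gap depend on the slowest part of the system, and passing to the reversibilized process can lose a factor of the order of the network size.

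We ask whether the product form has a counterpart for these integrals. *Can the integrated covariance of two queues be read off from these two nodes and the routing matrix, however heavily loaded or unreliable the other nodes are? If so, under which rerouting schemes?*

For two nodes which do not fail themselves, the answer is positive under skipping, up to an explicit error, and skipping is the only such scheme. For example, consider never failing single server nodes with loads $\rho_j$ and throughputs $\eta_j$. Let $N_{ij}$ be the mean number of visits to $j$ of a customer who starts at $i$. For $c_j\ge0$, the asymptotic variance $\sigma^2$ of the time average of $\sum_j c_jX_j(t)$ satisfies
$$V\le\sigma^2\le(1+\max_j\rho_j)\,V,\qquad V=2\sum_{i,j}c_ic_j\,\frac{\rho_i}{(1-\rho_i)^2}\,\frac{\rho_j}{(1-\rho_j)^2}\,\frac{N_{ij}}{\eta_j}.$$
For observed nodes which may fail, we obtain comparisons with isolated unreliable queues.

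Section 2 describes the model. Section 3 contains the comparison theorems, the correlation formula and the characterization of skipping. Section 4 applies them to asymptotic variances and queue length covariances. The comparison theorems are proved in Section 5.

**Notation and conventions:**
The node set is $\tilde J=\{1,\dots,J\}$, and $\tilde J_0=\tilde J\cup\{0\}$ includes the outside. Node indices run over $\tilde J$ unless stated otherwise. The unit vectors are $e_j$, and $\mathbb N=\{0,1,\dots\}$. Inequalities between vectors or matrices are entrywise. Inner products, norms and adjoints refer to $L^2=L^2(\tilde\pi)$, with $\tilde\pi$ the steady state. We write $\pi(f)$ for a mean under $\pi$ and $\operatorname{sd}(f)$ for the steady state standard deviation.

## 2 Jackson networks with unreliable nodes

### 2.1 The network

Customers arrive in a Poisson stream of rate $\lambda>0$ and travel according to an irreducible stochastic matrix $R=[r_{kl}]_{k,l\in\tilde J_0}$. Let $\eta$ solve $\eta R=\eta$ with $\eta_0=\lambda$. Node $j$ serves at rate $\mu_j(n)$ when $n$ customers are present. Here $\mu_j$ is bounded, $\mu_j(0)=0$, and $\mu_j(n)>0$ for $n\geq1$. We assume that
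$$\pi_j(n)\propto\prod_{k=1}^n\frac{\eta_j}{\mu_j(k)},\qquad n\in\mathbb N,$$
can be normalized for every $j$, and put $\pi=\pi_1\otimes\dots\otimes\pi_J$.

The routing enters our results through the $J\times J$ matrices
$$A=[\eta_k(\delta_{kl}-r_{kl})],\qquad [\gamma_{ij}]=A^{-1}=[N_{ij}/\eta_j].$$
If $p_j$ is the probability that a customer leaving $j$ returns to $j$ before reaching $0$, then $\gamma_{jj}=1/(\eta_j(1-p_j))$. We put
$$\theta_{ij}=\frac{\gamma_{ij}}{\sqrt{\gamma_{ii}\gamma_{jj}}}.$$

The ratio $\gamma_{ij}/\gamma_{jj}$ is the probability that the routing chain started at $i$ visits $j$ before $0$. Reversing the routing to $r^*_{kl}=\eta_lr_{lk}/\eta_k$ transposes $A$, so $\gamma_{ij}/\gamma_{ii}$ is the probability that the reversed chain started at $j$ visits $i$ before $0$. Thus $\theta_{ij}$ is the geometric mean of these two probabilities, and
$$0\le\gamma_{ij}\le\min(\gamma_{ii},\gamma_{jj}).\tag{2.1}$$

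### 2.2 Breakdown, repair and rerouting

The set of broken down nodes evolves as an irreducible reversible Markov process $Y$ on a family of subsets of $\tilde J$ which contains $\emptyset$. Its generator is $Q^Y$ and its stationary law is $\hat\pi$. This includes the processes of [5, Definition 2.1] as well as independent breakdowns of single nodes. We write $\mathbf 1_j(D)=1_{\{j\notin D\}}$. Node $j$ is *reliable* if it belongs to no state $D$ of $Y$. Queues at down nodes are frozen.

**Definition 2.1.** A *rerouting scheme* assigns to each $D$ a stochastic matrix $R^D$ on $\tilde J_0\setminus D$ which leaves the restriction of $\eta$ invariant, with $R^\emptyset=R$ (see [5, Assumption 2.2]). Under *skipping*, $r^D_{kl}$ is the probability that the $R$-chain started at $k$ makes its next visit to $\tilde J_0\setminus D$ at $l$.

Let $A^D$ have entries $a^D_{kl}=\eta_k(\delta_{kl}-r^D_{kl})$ for $k,l\notin D$, and zero otherwise. Call a column vector $h$ *excessive* if $Ah\geq0$, and a row vector $\varphi$ *coexcessive* if $\varphi A\ge0$. Both classes contain the positive constants. Both are closed under pointwise minima, because the off-diagonal entries of $A$ are nonpositive.

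**Lemma 2.2.** *Let $U=\tilde J\setminus D$. Under skipping:*

(i) *The restriction of $A^D$ to $U$ is the inverse of $[\gamma_{kl}]_{k,l\in U}$.*

(ii) *If $h$ is excessive and $\varphi$ is coexcessive, then $(A^Dh)_k\ge(Ah)_k$ and $(\varphi A^D)_k\ge(\varphi A)_k$ for $k\in U$.*

*Proof.* Summing over the paths through $D$ shows that the restriction is the Schur complement $A_{UU}-A_{UD}A_{DD}^{-1}A_{DU}$. This gives (i). It also gives
$$(A^Dh)_U=(Ah)_U-A_{UD}A_{DD}^{-1}(Ah)_D ,$$
where $-A_{UD}A_{DD}^{-1}\geq0$. The argument for $\varphi$ is the transposed one. $\Box$

### 2.3 The network process

Let $Z=(Y,X)$ be the joint process, with states $(D,\underline n)$. Its steady state is $\tilde\pi=\hat\pi\otimes\pi$, and $Z$ is stationary throughout. The difference operators and their adjoints are
$$\Delta_ku(D,\underline n)=u(D,\underline n+e_k)-u(D,\underline n),\qquad
\Delta_k^*u(D,\underline n)=\frac{\mu_k(n_k)}{\eta_k}u(D,\underline n-e_k)-u(D,\underline n).$$
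They are bounded on $L^2$. For any rerouting scheme the generator of $Z$ is
$$Q=Q^Y-\sum_{k,l}a^D_{kl}\,\Delta_k^*\Delta_l ,\tag{2.2}$$
where $a^D_{kl}$ acts by multiplication with a function of $D$. Indeed, the first term of $\Delta_k^*$ produces the service transitions. The second produces the arrivals, since $\sum_ka^D_{kl}=\lambda r^D_{0l}$ for $l\notin D$. Formula (2.2) is an operator form of the one step correlation formula [5, Proposition 3.2].

Put $\mathcal E(u)=\langle u,-Qu\rangle$ and, for $s>0$,
$$C_s(f,g)=\int_0^\infty e^{-st}\operatorname{Cov}\big(f(Z_0),g(Z_t)\big)\,dt .$$
For centered $g$ this equals $\langle f,(s-Q)^{-1}g\rangle$. We define $C(f,g)=\lim_{s\downarrow0}C_s(f,g)$, which is the integral of Section 1 whenever that integral converges. The asymptotic variance is
$$\sigma^2(f)=\lim_{T\to\infty}\frac1T\operatorname{Var}\int_0^Tf(Z_t)\,dt .$$

**Lemma 2.3.** *Consider any rerouting scheme. Let $g=\sum_k\Delta_k^*G_k$ with $G_k\in L^2$, and let $u_s=(s-Q)^{-1}g$.*

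(i) *As $s\downarrow0$, each $\Delta_lu_s$ converges in $L^2$ to a limit $\xi_l$. Hence $C(\Delta_i^*F,g)=\langle F,\xi_i\rangle$ for $F\in L^2$.*

(ii) *We have $\sigma^2(g)=2C(g,g)$, and $T^{-1/2}\int_0^Tg(Z_t)dt$ converges in law to $N(0,\sigma^2(g))$.*

(iii) *For every $k$, $\ \sum_l\tilde\pi(a^D_{kl}\,\xi_l)=\tilde\pi(G_k)$.*

*Proof.* We use Varadhan's theorem ([15], [9, Chapter 2]). It applies to a stationary ergodic Markov process and $g\in L^2$ such that, for some $c$ and all $u,w$,
$$\langle w,Qu\rangle^2\le c\,\mathcal E(w)\mathcal E(u),\qquad \langle g,u\rangle^2\le c\,\mathcal E(u).\tag{2.3}$$
It states that $u_s$ is Cauchy for the seminorm $\mathcal E^{1/2}$, that $s\|u_s\|^2\to0$, and that (ii) holds.

For $x\in\mathbb R^J$ and $x_0=0$,
$$x^{\mathsf T}A^Dx=\frac12\sum_{k,l\in\tilde J_0\setminus D}\eta_kr^D_{kl}(x_k-x_l)^2 .$$
If this vanishes, then $A^Dx=0$ and $x^{\mathsf T}A^D=0$. In finite dimension this implies $(x^{\mathsf T}A^Dy)^2\le c\,(x^{\mathsf T}A^Dx)(y^{\mathsf T}A^Dy)$. With (2.2) and the symmetry of $Q^Y$ we get the first condition in (2.3).

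For $D=\emptyset$ the form is positive definite, so $\mathcal E(u)$ controls $\|\Delta_ku(\emptyset,\cdot)\|_\pi^2$. Since $Y$ is irreducible, it also controls $\|u(D,\cdot)-u(\emptyset,\cdot)\|^2_\pi$. As $\Delta_k$ is bounded, $\|\Delta_ku\|^2\le c\,\mathcal E(u)$. This gives the second condition, and then (i) and (ii).

For (iii), pair $(s-Q)u_s=g$ with $w=\min(n_k,K)$:
$$s\langle w,u_s\rangle+\sum_l\langle 1_{\{n_k<K\}},a^D_{kl}\Delta_lu_s\rangle=\langle 1_{\{n_k<K\}},G_k\rangle .$$
Let $s\downarrow0$ and then $K\to\infty$. $\Box$

The constants in this proof depend on the whole system. They do not enter the estimates below.

### 2.4 Isolated nodes

Let $\mathcal H_j$ be the space of functions $f(D,n_j)$ in $L^2$ with $\pi_j(f(D,\cdot))=0$ for every $D$. It contains the centered functions in $L^2(\pi_j)$.

The *isolated node $j$ at speed $c$* has birth rate $c\eta_j$ and death rate $c\mu_j(n)$ while $j\notin Y_t$, and is frozen otherwise. For $f\in\mathcal H_j$ its discounted autocovariance is
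$$C_s^{j,c}(f)=\big\langle f,(s-Q^Y+c\,\eta_j\mathbf 1_j\Delta_j^*\Delta_j)^{-1}f\big\rangle .$$
Speed $c=1-p_j$ describes node $j$ with instantaneous Bernoulli feedback of probability $p_j$.

The *primitive* of $f\in L^2(\pi_j)$ is
$$F(n)=\frac1{\pi_j(n)}\sum_{k>n}\pi_j(k)\big(f(k)-\pi_j(f)\big).$$
It is the unique solution of $\Delta_j^*F=f-\pi_j(f)$. If $\pi_j$ has finite variance, then $\pi_j(F)=\operatorname{Cov}(f,n_j)$. For centered $f$,
$$\lim_{s\downarrow0}\langle f,(s+\Delta_j^*\Delta_j)^{-1}f\rangle=\sup_{w\in L^2(\pi_j)}\big\{2\langle f,w\rangle-\|\Delta_jw\|^2\big\}=\pi_j(F^2)\in[0,\infty].\tag{2.4}$$
In the last equality, "$\le$" is the Cauchy–Schwarz inequality, and "$\geq$" follows by choosing $\Delta_jw=F1_{\{n\le K\}}$. This is the classical formula for birth-death processes, see [16].

## 3 Integrated correlations

Rerouting is by skipping from now on, except in Theorem 3.4.

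### 3.1 Comparison with isolated nodes

The next two theorems allow all nodes to fail, including the observed ones. Their proofs are given in Section 5.

**Theorem 3.1 (Two node comparison).** *For all nodes $i,j$, all $f\in\mathcal H_i$, $g\in\mathcal H_j$ and $s>0$,*
$$|C_s(f,g)|\le\theta_{ij}\,\sqrt{C_s^{i,1-p_i}(f)\;C_s^{j,1-p_j}(g)} .\tag{3.1}$$
*For complex $s$ with $\operatorname{Re}s>0$ the same holds with $\operatorname{Re}s$ on the right side.*

**Theorem 3.2 (Bounds for a single node).** *For every node $j$, every $f\in\mathcal H_j$ and $s>0$,*
$$C_s^{j,1+p_j}(f)\;\le\;C_s(f,f)\;\le\;C_s^{j,1-p_j}(f).$$

For given throughput and return probability, instantaneous feedback therefore produces the largest discounted autocovariance. For $p_j=0$ the bounds coincide. Without breakdowns this case reflects the Poisson character of flows which lie on no loop [11].

The variance comparison [5, Proposition 4.10] requires reversible routing. For general non-reversible processes there are variational formulas [8], and orderings for processes which are reversible up to a common involution [1]. The theorems above need no symmetry of the routing, but are restricted to functions of one queue and the environment.

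### 3.2 The correlation formula

**Theorem 3.3 (Correlation formula for reliable nodes).** *Let $i,j$ be reliable nodes, possibly equal. Let $f\in L^2(\pi_i)$ and $g\in L^2(\pi_j)$ have square integrable primitives $F$ and $G$. Then*
$$\big|\,C(f,g)-\gamma_{ij}\,\pi_i(F)\,\pi_j(G)\,\big|\;\le\;\gamma_{ij}\operatorname{sd}(F)\operatorname{sd}(G).\tag{3.2}$$

*Proof.* Since $j$ is reliable, (2.4) gives $C_s^{j,1-p_j}(\Delta_j^*G)\to\gamma_{jj}\|G\|^2$, and similarly for $i$. So (3.1) yields
$$|C(\Delta_i^*F,\Delta_j^*G)|\le\gamma_{ij}\|F\|\,\|G\|\qquad\text{for all }F\in L^2(\pi_i),\ G\in L^2(\pi_j).\tag{3.3}$$

Since $i$ is reliable, Lemma 2.2(i) gives $\sum_k\gamma_{ik}a^D_{kl}=\delta_{il}$ for every state $D$. Apply Lemma 2.3(iii) to $\Delta_j^*G$, multiply by $\gamma_{ik}$ and sum over $k$. This gives
$$C(\Delta_i^*1,\Delta_j^*G)=\tilde\pi(\xi_i)=\gamma_{ij}\,\pi_j(G).\tag{3.4}$$

By (2.2), time reversal transposes every $A^D$. The reversed process is thus the network with routing $[r^*_{kl}]$ under skipping. Applying (3.4) to it, we obtain
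$$C(\Delta_i^*F,\Delta_j^*1)=\gamma_{ij}\,\pi_i(F).\tag{3.5}$$

Put $F_0=F-\pi_i(F)$ and $G_0=G-\pi_j(G)$. By (3.4) and (3.5),
$$C(f,g)=\gamma_{ij}\pi_i(F)\pi_j(G)+C(\Delta_i^*F_0,\Delta_j^*G_0).$$
Now apply (3.3) to the last term. $\Box$

The service intensity $\mu_j(n_j)$ has the constant primitive $\eta_j$. For reliable nodes we therefore have exactly
$$C\big(\mu_i(n_i),\mu_j(n_j)\big)=\eta_i\eta_j\gamma_{ij}.\tag{3.6}$$
For these functions, after centering, (3.1) becomes an equality as $s\downarrow0$. So $\theta_{ij}$ is optimal for every pair of reliable nodes in every network. The error bound in (3.2) is attained for $J=1$ and $f=g$. We do not claim that it is optimal for $i\ne j$.

### 3.3 A characterization of skipping

All rerouting schemes give the same steady state. Integrated correlations single out skipping.

**Theorem 3.4 (Only skipping hides the breakdowns).** *Consider any rerouting scheme and a nonempty proper subset $D$ of $\tilde J$. Then $R^D$ is the skipping matrix if and only if (3.6) holds for all $i,j\notin D$ in every environment with the two states $\emptyset$ and $D$.*

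*Proof.* For skipping, (3.6) was proved above. Conversely, fix $j\notin D$ and take $g=\Delta_j^*1$ in Lemma 2.3. Put
$$x_l=\hat\pi(D)\,\pi(\xi_l(D,\cdot)),\qquad y_l=\hat\pi(\emptyset)\,\pi(\xi_l(\emptyset,\cdot)).$$
Lemma 2.3(iii) and (3.6) read
$$A^Dx+Ay=e_j,\qquad x_l+y_l=\gamma_{lj}\quad(l\notin D).$$
Let $c>0$ be the least eigenvalue of $(A+A^{\mathsf T})/2$. From $\mathcal E(u_s)\le C_s(g,g)\to\gamma_{jj}$ and Jensen's inequality we get $c\sum_ly_l^2\le\hat\pi(\emptyset)\gamma_{jj}$.

Choose environments with $\hat\pi(\emptyset)\to0$. Then $y\to0$, and so $\sum_{l\notin D}a^D_{kl}\gamma_{lj}=\delta_{kj}$ for all $k,j\notin D$. By Lemma 2.2(i), $A^D$ is the matrix belonging to skipping. It determines $R^D$ through the row sums and the invariance of $\eta$. $\Box$

## 4 Applications

### 4.1 Asymptotic variance of holding costs

Suppose that $\pi_j$ has finite variance $v_j$. Let $\tau_j$ be the primitive of the queue length $n_j$, also known as the Stein kernel of $\pi_j$. Then $\tau_j>0$ and $\pi_j(\tau_j)=v_j$. Put
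$$\kappa_j=\operatorname{Var}(\tau_j)/v_j^2 .$$
If $i,j$ are reliable and $\kappa_i,\kappa_j<\infty$, then (3.2) becomes
$$|C(n_i,n_j)-\gamma_{ij}v_iv_j|\le\sqrt{\kappa_i\kappa_j}\;\gamma_{ij}v_iv_j .\tag{4.1}$$

By a *single server* we mean a node whose rate $\mu_j$ is constant for $n\geq1$. With $\rho_j=\eta_j/\mu_j$ it has
$$v_j=\frac{\rho_j}{(1-\rho_j)^2},\qquad \tau_j(n)=v_j(1-\rho_j)(n+1),\qquad\kappa_j=\rho_j .$$
The next lemma covers all multi-server nodes.

**Lemma 4.1.** *If $\mu_j$ is nondecreasing and concave on $\mathbb N$, then $v_j<\infty$ and $\kappa_j\le1$.*

*Proof.* We drop the index $j$. Normalizability forces $\sup\mu>\eta$. Hence $\pi(n+1)/\pi(n)$ is eventually bounded away from $1$, all moments are finite, and $\tau(n)=O(n)$.

The function $b=\Delta\mu/\eta$ is nonnegative and nonincreasing, and $b(0)>0$. Direct computation gives $\Delta\Delta^*=\Delta^*\Delta+b$. Put $d=\Delta\tau$. Since $\Delta\Delta^*\tau=1$,
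$$\Delta^*d+b\tau=1 .\tag{4.2}$$
Applying $\Delta$ once more gives
$$\Delta^*\Delta d+\big(b+b(\cdot+1)\big)d=-\tau\,\Delta b\ge0 .$$
Pair this with $d_-=\min(d,0)$ and use $\Delta d_-\cdot\Delta d\geq(\Delta d_-)^2$. It follows that $\|\Delta d_-\|^2+\pi(b\,d_-^2)\le0$. So $d_-=0$, and $\tau$ is nondecreasing. Pairing (4.2) with $\tau^2$ now yields
$$\pi(\tau^2)\geq\pi\big(d\cdot\Delta(\tau^2)\big)\ge2\pi(\tau d^2).$$

On the other hand, by Cauchy–Schwarz (this is the variance bound of [3]),
$$\operatorname{Var}(\tau)=\sum_{k<l}\pi(k)\pi(l)\big(\tau(l)-\tau(k)\big)^2\le\sum_nd(n)^2\sum_{k\le n<l}\pi(k)\pi(l)(l-k)=\pi(\tau d^2).$$
Thus $v^2+\operatorname{Var}(\tau)\ge2\operatorname{Var}(\tau)$. $\Box$

**Corollary 4.2.** *Let $W$ be a set of reliable nodes with finite $v_j$ and $\kappa=\max_{j\in W}\kappa_j<\infty$. For $c_j\geq 0$ put*
$$f=\sum_{j\in W}c_jn_j,\qquad V=2\sum_{i,j\in W}c_ic_j\,v_iv_j\,\gamma_{ij}.$$
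*Then the central limit theorem holds for $f$, and*
$$V\le\sigma^2(f)\le(1+\kappa)V,\qquad \operatorname{Var}\int_0^Tf(Z_t)\,dt\le(1+\kappa)VT\quad\text{for all }T>0 .$$
*If the nodes in $W$ have nondecreasing concave service rates, then $1+\kappa\le2$.*

*Proof.* Lemma 2.3(ii) applies to $f-\pi(f)=f_1+f_0$, where
$$f_1=\sum_{j\in W} c_jv_j\Delta_j^*1,\qquad f_0=\sum_{j\in W} c_j\Delta_j^*(\tau_j-v_j).$$
By (3.4) and (3.5), $2C(f_1,f_1)=V$ and the mixed terms vanish. Hence $\sigma^2(f)=V+\sigma^2(f_0)\geq V$.

By Theorem 3.1 and (2.4), whenever $\operatorname{Re}s>0$,
$$2|C_s(f,f)|\le2\sum_{i,j\in W}c_ic_j\gamma_{ij}\|\tau_i\|\,\|\tau_j\|\le(1+\kappa)V .$$
Let $k$ be the autocovariance function of $f(Z_t)$, and let $\varepsilon>0$. The last display bounds the Fourier transform of $e^{-\varepsilon|t|}k(t)$ by $(1+\kappa)V$. By Plancherel's theorem,
$$\int_0^T\!\!\int_0^Te^{-\varepsilon|t-t'|}k(t-t')\,dt\,dt'\le(1+\kappa)VT .$$
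Letting $\varepsilon\downarrow0$ gives both upper bounds. $\Box$

**Example 4.3.** Consider a tandem of $J$ single servers in which a customer leaving the last node returns to the first with probability $p<1$. Then $\gamma_{ij}=1/\lambda$ for $i\le j$ and $\gamma_{ij}=p/\lambda$ for $i>j$. For the total population of a set $W$ of reliable nodes,
$$V=\frac2\lambda\Big(\sum_{j\in W}v_j^2+(1+p)\sum_{i,j\in W,\ i<j}v_iv_j\Big),$$
however the other nodes break down.

Without breakdowns, the reversibilized generator $(Q+Q^*)/2$ belongs to the network with matrix $(A+A^{\mathsf T})/2$. There $\gamma_{jj}$ is the effective resistance between $j$ and $0$. For fixed $p$ it is of order $J/\lambda$ in the middle of the line. By Corollary 4.2, reversibilization overestimates $\sigma^2(n_j)$ at such a node by a factor of order $J$.

**Example 4.4 (The factor 2 is optimal).** Let node 1 be a single server with load $\rho$ and return probability $p>0$. Take $f=n_1$ and no breakdowns. If $J=1$ and $r_{11}=p$, then (2.4) gives $\sigma^2(f)=(1+\rho)V$.

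Now let the returning customers pass through a second single server, so that $r_{12}=p$ and $r_{21}=1$. This changes none of $\pi_1,\eta_1,\gamma_{11},V$. Put $F_0=\tau_1-v_1$ and $f_0=\Delta_1^*F_0$, and let the polynomial $w(n_1)$ solve $\eta_1\Delta_1w=F_0$. Since $F_0=\frac{\rho}{1-\rho}\Delta_1^*\tau_1$, formula (2.2) gives
$$f_0=-Qw+\Delta_1^*F_1,\qquad F_1=\frac{p\rho}{1-\rho}\,\tau_1\cdot\Delta_2^*1 .$$
The first term contributes $C(f_0,-Qw)=\langle f_0,w\rangle=\rho v_1^2/\eta_1$. For the second, $\mathcal E(u)\ge c\|\Delta_1u\|^2$ with $c$ depending only on $A$, which implies $|C(f_0,\Delta_1^*F_1)|\le\|F_0\|\|F_1\|/c$. Moreover $\|\Delta_2^*1\|^2=(1-\rho_2)/\rho_2$. Hence
$$\sigma^2(f)\to\big(1+(1-p)\rho\big)V\qquad\text{as }\rho_2\uparrow1 .$$
For $p$ and $\rho$ close to $1$, the two networks approach the two ends of $[V,2V]$.

### 4.2 Covariances between two queues

In heavy traffic the lower bound in (4.1) degenerates. For monotone networks the order of magnitude is nevertheless correct.

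**Corollary 4.5.** *Let all service rates be nondecreasing, and let $i,j$ be reliable single servers. Then*
$$\tfrac29\,\gamma_{ij}v_iv_j\le C(n_i,n_j)\le2\,\gamma_{ij}v_iv_j .$$

*Proof.* The upper bound follows from (4.1). For the lower bound take $g=\Delta_j^*\tau_j$ in Lemma 2.3. Couple two copies of the network with the same environment and arrivals, letting equal transitions occur jointly at the smaller of their two rates. This coupling preserves the coordinatewise order. So $u_s$ is nondecreasing in $\underline n$, and $\xi_i\ge0$.

The variable $L=(1-\rho_i)(n_i+1)=\tau_i/v_i$ satisfies $P(L\le t)\le t$ for $t\geq0$. Hence $\|(a-L)_+\|^2\le a^3/3$ for $a>0$. Use $L\ge a-(a-L)_+$ together with (3.3), (3.4) and $\|\tau_j\|^2\le2v_j^2$:
$$C(n_i,n_j)=v_i\langle L,\xi_i\rangle\ge\gamma_{ij}v_iv_j\Big(a-\sqrt{2a^3/3}\Big).$$
Choose $a=2/3$. $\Box$

### 4.3 Asymptotic variance at an unreliable node

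**Corollary 4.6.** *Suppose that node $j$ breaks down at total rate $\alpha\geq0$ and is repaired at total rate $\beta>0$, whatever the status of the other nodes. Put $a=\beta/(\alpha+\beta)$, and let $f\in L^2(\pi_j)$ have primitive $F$. Then $\operatorname{Var}\int_0^Tf(X_j(t))\,dt=O(T)$ if and only if $\pi_j(F^2)<\infty$. In that case the central limit theorem holds, and*
$$\frac{\pi_j(F^2)}{a\eta_j(1+p_j)}\;\le\;\frac{\sigma^2(f)}2-\frac{1-a}{\beta}\operatorname{Var}(f)\;\le\;\frac{\pi_j(F^2)}{a\eta_j(1-p_j)} .$$

*Proof.* We may center $f$. For $x>0$, solving a $2\times2$ system shows that
$$\langle1,(s-Q^Y+x\mathbf 1_j)^{-1}1\rangle\;\uparrow\;\frac1{ax}+\frac{1-a}\beta\qquad\text{as } s\downarrow0.$$
Integrate this against the spectral measure of $f$ for the operator $c\eta_j\Delta_j^*\Delta_j$. By (2.4),
$$\lim_{s\downarrow0}C_s^{j,c}(f)=\frac{\pi_j(F^2)}{ac\,\eta_j}+\frac{1-a}\beta\operatorname{Var}(f).$$
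If $\pi_j(F^2)<\infty$, apply Theorem 3.2 and Lemma 2.3(ii). Otherwise Theorem 3.2 gives $C_s(f,f)\to\infty$. This excludes a variance of order $T$, because
$$2C_s(f,f)=s^2\int_0^\infty e^{-sT}\operatorname{Var}\Big(\int_0^Tf(X_j(t))\,dt\Big)\,dT .\qquad\Box$$

## 5 Proof of the comparison theorems

The one step correlation $\langle u,-Qu\rangle$ sees only the symmetric part of the routing. We use $\langle Mu,-Qu\rangle$ instead, where $M$ reweights the components of the Hoeffding decomposition of $u$ (see [6]).

Two ingredients are known. Multipliers depending on the degree of a component are used for the graded sector condition [14, 9]. Weights of the form $\varphi_k/h_k$ are the classical diagonal Lyapunov weights for M-matrices [2]. The additional point here is to give the component indexed by a set $S$ the weight $\min_S\varphi/\min_Sh$. Excessivity survives both taking minima and skipping, so a single multiplier works for all components and all states of the environment.

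**The multiplier.** Fix $i,j$ and $\varepsilon>0$, and put
$$h_k=\gamma_{kj}+\varepsilon,\qquad\varphi_k=\gamma_{ik}+\varepsilon .$$
Then $Ah\ge e_j$ and $\varphi A\geq e_i$. By (2.1), $h$ is maximal at $j$ and $\varphi$ is maximal at $i$.

Let $E_k$ average the variable $n_k$ with respect to $\pi_k$. For $S\subseteq\tilde J$ put
$$\Pi_S=\prod_{k\in S}(I-E_k)\prod_{k\notin S}E_k .$$
These are mutually orthogonal projections with sum $I$. They commute with $Q^Y$ and with multiplication by functions of $D$. The range of $\Pi_{\{k\}}$ is $\mathcal H_k$, and we write $u_k=\Pi_{\{k\}}u$. Define
$$M=\sum_{S\ne\emptyset}m(S)\,\Pi_S,\qquad m(S)=\frac{\min_{k\in S}\varphi_k}{\min_{k\in S}h_k}.$$

The operator $\Delta_k$ commutes with $E_l$ for $l\ne k$, and $\Delta_kE_k=0$. Hence $\Pi_S\Delta_k\Pi_{S'}=0$ unless $S'=S\cup\{k\}$. Consequently
$$\Pi_S\Delta_kM=m(S\cup\{k\})\,\Pi_S\Delta_k,\qquad(\Pi_\emptyset+\Pi_{\{k\}})\Delta_ku=\Delta_ku_k .\tag{5.1}$$

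For real $u\in L^2$ and $s>0$ put $x^S_k=\Pi_S\Delta_ku$. From (2.2) and (5.1),
$$\langle Mu,(s-Q)u\rangle=\sum_{S\neq\emptyset}m(S)\,\langle\Pi_Su,(s-Q^Y)\Pi_Su\rangle+\sum_{S}\tilde\pi(\Phi_S),\tag{5.2}$$
where
$$\Phi_S=\sum_{k}\frac{\varphi^S_k}{h^S_k}\,x^S_k\,(A^Dx^S)_k,\qquad \varphi_k^S=\min_{l\in S\cup\{k\}}\varphi_l,\qquad h_k^S=\min_{l\in S\cup\{k\}}h_l .$$
All terms of the first sum in (5.2) are nonnegative.

For arbitrary positive vectors $\varphi,h$, real $x$ and $y_k=x_k/h_k$, expanding the squares gives
$$\sum_k\frac{\varphi_k}{h_k}x_k(A^Dx)_k=\frac12\sum_{k,l\notin D}\varphi_k\eta_kr^D_{kl}h_l\,(y_k-y_l)^2+\frac12\sum_{k\notin D}\big[(\varphi A^D)_kh_k+\varphi_k(A^Dh)_k\big]y_k^2 .\tag{5.3}$$
The vector $h^S$ is either $h$ or the minimum of $h$ and a positive constant, so it is excessive. Likewise $\varphi^S$ is coexcessive. By (5.3) and Lemma 2.2(ii),
$$\Phi_S\ge\frac12\sum_{k\notin D}\frac{(\varphi^SA)_k}{h^S_k}\,(x^S_k)^2+\frac12\sum_{k\notin D}\frac{\varphi_k^S\,(Ah^S)_k}{(h^S_k)^2}\,(x^S_k)^2 ,\tag{5.4}$$
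and every summand on the right is nonnegative.

*Proof of Theorem 3.1.* For $S\subseteq\{i\}$ we have $\varphi^S=\varphi$ and $h^S_i=h_i$. The first sum in (5.4), with its factor $\frac12$, is then at least $\mathbf 1_i(x_i^S)^2/(2h_i)$. For $S\subseteq\{j\}$ we have $h^S=h$ and $\varphi_j^S=\varphi_j$. The second sum is then at least $\mathbf 1_j\varphi_j(x_j^S)^2/(2h_j^2)$. Discard all other summands. By orthogonality and (5.1),
$$\sum_S\tilde\pi(\Phi_S)\ge\frac1{2h_i}\|\mathbf 1_i\Delta_iu_i\|^2+\frac{\varphi_j}{2h_j^2}\|\mathbf 1_j\Delta_ju_j\|^2 .$$

Put $m_k=m(\{k\})=\varphi_k/h_k$ and
$$H_k^\varepsilon=s-Q^Y+(\gamma_{kk}+\varepsilon)^{-1}\mathbf 1_k\Delta_k^*\Delta_k .$$
Since $\varphi_i=\gamma_{ii}+\varepsilon$ and $h_j=\gamma_{jj}+\varepsilon$, formula (5.2) yields, also for $i=j$,
$$\langle Mu,(s-Q)u\rangle\ge\frac{m_i}2\langle u_i,H_i^\varepsilon u_i\rangle+\frac{m_j}2\langle u_j,H_j^\varepsilon u_j\rangle .\tag{5.5}$$

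Take $u=(s-Q)^{-1}g$ with $g\in\mathcal H_j$. The left side of (5.5) is
$$m_j\langle u_j,g\rangle\le\frac{m_j}2\langle u_j,H^\varepsilon_ju_j\rangle+\frac{m_j}2\langle g,(H_j^\varepsilon)^{-1}g\rangle .$$
Therefore
$$\langle u_i,H_i^\varepsilon u_i\rangle\le\frac{m_j}{m_i}\langle g,(H_j^\varepsilon)^{-1}g\rangle,\qquad\frac{m_j}{m_i}=\frac{(\gamma_{ij}+\varepsilon)^2}{(\gamma_{ii}+\varepsilon)(\gamma_{jj}+\varepsilon)} .$$
The function $u$ does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\langle u_i,H_i^0u_i\rangle\le\theta_{ij}^2\,C_s^{j,1-p_j}(g)$. For $f\in\mathcal H_i$, Cauchy–Schwarz gives
$$|C_s(f,g)|^2=|\langle f,u_i\rangle|^2\le C_s^{i,1-p_i}(f)\,\langle u_i,H_i^0u_i\rangle ,$$
which proves (3.1).

For complex $s$ and $u$, the operator $M$ is real and symmetric. So $\operatorname{Re}\langle Mu,(s-Q)u\rangle$ is the sum of the left sides of (5.5) for $\operatorname{Re}u$ and $\operatorname{Im}u$, with $\operatorname{Re}s$ in place of $s$. The rest of the argument is unchanged. $\Box$

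*Proof of Theorem 3.2.* The upper bound is (3.1) with $i=j$. For the lower bound take $i=j$ in the construction of $M$, so that $\varphi_j=h_j$ and $m(\{j\})=1$. Write $p=p_j$, and let
$$u=(s-Q)^{-1}f,\qquad x_k=x_k^\emptyset+x_k^{\{j\}},\qquad \psi=\mathbf 1_j\sum_{l\notin D}r^D_{jl}\,x_l .$$
Here $x_k$ is the conditional expectation of $\Delta_ku$ given $(D,n_j)$, and $x_j=\Delta_ju_j$. Projecting the equation $(s-Q)u=f$ onto $\mathcal H_j$ gives
$$f=(s-Q^Y)u_j+\eta_j\Delta_j^*(\mathbf 1_jx_j-\psi).\tag{5.6}$$
The rest of the network enters only through $\psi$. We claim that
$$\|\psi\|\le p\,\|\mathbf 1_jx_j\| .\tag{5.7}$$

The forms $\Phi_\emptyset$ and $\Phi_{\{j\}}$ have the same weights $\varphi_k/h_k$. By orthogonality, $\tilde\pi(\Phi_\emptyset+\Phi_{\{j\}})=\tilde\pi(\Phi)$, where $\Phi\geq0$ is the expression (5.3) for the present $x$.

Put $p_\varepsilon=1-1/(\eta_jh_j)$. Then $p_\varepsilon>0$ and $p_\varepsilon\downarrow p$ as $\varepsilon\downarrow0$. For $j\notin D$, Lemma 2.2(ii) gives
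$$q:=\sum_{l\notin D}r^D_{jl}\frac{h_l}{h_j}=1-\frac{(A^Dh)_j}{\eta_jh_j}\le p_\varepsilon,\qquad\frac{(\varphi A^D)_j}{\eta_jh_j}\ge1-p_\varepsilon .$$
Keeping only the terms with $k=j$ in (5.3), we obtain on $\{j\notin D\}$
$$\frac{2\Phi}{\eta_j}\ge\Big(qx_j^2-2x_j\psi+\sum_{l\notin D}r^D_{jl}\frac{h_j}{h_l}x_l^2\Big)+(1-p_\varepsilon)x_j^2+(1-q)x_j^2 .$$
By Cauchy–Schwarz and $q\le p_\varepsilon$, the sum over $l$ is at least $\psi^2/p_\varepsilon$. Insert this into (5.2) and drop the other nonnegative terms:
$$\langle u_j,f\rangle=\langle Mu,f\rangle\ge\langle u_j,(s-Q^Y)u_j\rangle+\eta_j\langle x_j,\mathbf 1_jx_j-\psi\rangle+\frac{\eta_j}2\Big(\frac{\|\psi\|^2}{p_\varepsilon}-p_\varepsilon\|\mathbf 1_jx_j\|^2\Big).$$
By (5.6), the first two terms on the right add up to $\langle u_j,f\rangle$. So the last bracket is nonpositive, and $\varepsilon\downarrow0$ gives (5.7).

Finally put
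$$B=\sqrt{\eta_j}\,\mathbf 1_j\Delta_j,\qquad H=s-Q^Y+(1+p)B^*B,\qquad z=pBu_j+\sqrt{\eta_j}\,\psi .$$
Then (5.6) reads $f=Hu_j-B^*z$, and (5.7) reads $\|z\|^2\le2p\langle z,Bu_j\rangle$. Since $H-(1+p)B^*B$ is positive semidefinite, $\|BH^{-1}B^*\|\le1/(1+p)$. Hence
$$C_s(f,f)-C_s^{j,1+p}(f)=\langle f,H^{-1}B^*z\rangle=\langle z,Bu_j\rangle-\langle z,BH^{-1}B^*z\rangle\ge\langle z,Bu_j\rangle-\frac{\|z\|^2}{1+p}.$$
If $p=0$, then $z=0$. If $p>0$, the right side is at least $\big(\frac1{2p}-\frac1{1+p}\big)\|z\|^2\ge0$. $\Box$
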